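\documentclass[letterpaper,oneside,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cY}{\mathcal Y}
\newcommand{\an}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1.}}
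\newcommand{\ppart}[1]{\par\smallskip\noindent\textit{#1.}\ }

\begin{document}

\title[Overlap concentration on the Nishimori line]{On overlap concentration in spread-out spin glasses\\ on the Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Edwards--Anderson model on $\Z^d$, $d\ge2$, on the Nishimori line. The couplings are Gaussian, with variances given by a positive-definite kernel of range $L$, and the field is Gaussian with mean and variance $t\ge0$. Let the inverse temperature $\beta$ vary in a compact subinterval of $(0,\infty)$, exclude an arbitrarily small neighborhood of $(\beta,t)=(1,0)$, and fix $L$ sufficiently large. We show that truncated correlations in the plus state decay exponentially, uniformly in $t$, and that the free energy is infinitely differentiable. For every $t>0$, the free and plus states coincide and the overlap of two replicas has sub-Gaussian tails on every finite set. In this sense the model has no phase transition in a field, however weak, even at low temperature. The proof combines a cavity inequality with a finite-size criterion that involves only typical boundary conditions.
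\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Edwards--Anderson (EA) model on the Nishimori line is a spin glass that is also a posterior distribution \cite{Nis}. It gives $\sigma\in\{-1,1\}^{\Z^d}$ the formal weight $e^{H(\sigma)}$, where
\begin{equation}\label{eq:H}
H(\sigma):=\sum_{\{i,j\}}J_{ij}\sigma_i\sigma_j+\sum_i h_i\sigma_i,\qquad J_{ij}\sim\mathcal N(S_{ij},S_{ij}),\quad h_i\sim\mathcal N(t,t),
\end{equation}
and all couplings and fields are independent. We consider the spread-out variances
\[
S_{ij}:=\beta^2\,\frac{\kappa((i-j)/L)}{\sum_{k\in\Z^d}\kappa(k/L)}.
\]
Here $L$ is an integer, and $\kappa:\R^d\to[0,\infty)$ is a fixed even, Lipschitz, positive-definite function supported in $[-1,1]^d$, with $\kappa(0)>0$. An example is $\kappa(x)=\prod_a(1-|x_a|)_+$. The overlap of two replicas on a finite set $A$ is
\[
R_A(\sigma,\tau):=\frac1{|A|}\sum_{i\in A}\sigma_i\tau_i .
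\]

On the complete graph, \eqref{eq:H} is the planted Sherrington--Kirkpatrick (SK) model under the stochastic localization tilt at time $t$. A Guerra interpolation that removes the randomness of the couplings leads to a Curie--Weiss random field model. For that model, Li, Sandhu and Shi \cite{LSS} proved that the overlap has sub-Gaussian tails when $\beta<1$. We prove an estimate of the same form with the random couplings present, in finite dimension, and also at low temperature (Theorem~\ref{thm:overlap}). The main step is to rule out a phase transition in a field (Theorem~\ref{thm:main}).

\subsection{Motivation}

\paragraph{Spin glasses in a weak field} By the Lee--Yang theorem, a ferromagnet has no phase transition in a nonzero uniform field. Mean-field theory predicts the same along the Nishimori line, since the equation
\begin{equation}\label{eq:scalar}
q^*=\psi(t+\beta^2q^*),\qquad \psi(\gamma):=\E\tanh(\gamma+\sqrt\gamma\,z),\quad z\sim\mathcal N(0,1),
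\end{equation}
has a unique positive solution, which is stable, whenever $t>0$ or $\beta>1$. Convergence to mean-field theory as $L\to\infty$ does not settle the question for any finite $L$, because it is compatible with small jumps and with critical points.

\paragraph{Inference on lattices} The model \eqref{eq:H} is the posterior in $\Z_2$-synchronization with side information of strength $t$. Uniqueness and decay of correlations say that the Bayes-optimal estimate of a spin can be computed from nearby observations.

\paragraph{Disorder chaos} The paper \cite{LSS} asks, for its model, how the overlap responds to an Ornstein--Uhlenbeck perturbation of the disorder. We show that in the spread-out model the mean overlap changes at most linearly.

\subsection{Main results}

Let $\mu^+$ and $\mu^{\mathrm f}$ be the limits of the Gibbs measures on growing cubes with plus and free boundary conditions. Both exist almost surely (see \S\ref{sec:notation}). Write $\an{\cdot}^+$ for the average under independent copies of $\mu^+$, and $\an{f;g}$ for a covariance. Set
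\[
q_L(\beta,t):=\E\big(\an{\sigma_0}^+\big)^2,\qquad F_L(\beta,t):=\lim_{B\uparrow\Z^d}|B|^{-1}\,\E\log Z_B ,
\]
where $Z_B$ is the partition function of the cube $B$. For $\eps\in(0,1)$, define
\[
\mathcal D_\eps:=\{(\beta,t):\ \eps<\beta<1/\eps,\ \ t\ge0,\ \ |\beta-1|+t>\eps\}.
\]

\begin{theorem}[No phase transition in a field]\label{thm:main}
Let $d\ge2$ and $\eps\in(0,1)$. There is $L_0=L_0(d,\kappa,\eps)$ such that the following hold for all $L\ge L_0$ and $(\beta,t)\in\mathcal D_\eps$.
\begin{enumerate}
\item There are $c,C>0$, depending only on $d$, such that for all $i,j\in\Z^d$,
\[
\E\big(\an{\sigma_i;\sigma_j}^+\big)^2\le C\exp\Big(-\frac{c\,|i-j|}{L\log^2L}\Big).
\]
\item The functions $F_L$ and $q_L$ are $C^\infty$ on $\mathcal D_\eps$, with one-sided derivatives at $t=0$.
\item If $t>0$, then $\mu^{\mathrm f}=\mu^+$ almost surely. If $t=0$, then $\mu^{\mathrm f}$ is almost surely the average of $\mu^+$ and its image under $\sigma\mapsto-\sigma$.
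\item Run the Ornstein--Uhlenbeck process for time $s$ on all the centered, normalized couplings and fields, and let $\an{\cdot}^{+,s}$ be the new plus state. Then
\[
0\le q_L-\E\big[\an{\sigma_0}^+\an{\sigma_0}^{+,s}\big]\le s\,\big(t\,\partial_t+\beta^2\partial_{\beta^2}\big)q_L .
\]
\end{enumerate}
Moreover, if $(\beta,t)$ is fixed with $t>0$ or $\beta>1$, then $q_L\to q^*$ as $L\to\infty$.
\end{theorem}

\begin{theorem}[Sub-Gaussian overlap concentration]\label{thm:overlap}
In the setting of Theorem~\ref{thm:main}, suppose that $t>0$. There is $\lambda=\lambda(d,\kappa,L,\beta,t)>0$ such that, for every finite nonempty $A\subset\Z^d$,
\[
\E\big\langle e^{\lambda|A|\,(R_A(\sigma,\tau)-q_L)^2}\big\rangle^+\le2 .
\]
\end{theorem}

\begin{remark}[Scope]
The threshold $L_0$ does not depend on $t$. Hence, for each $\beta\ne1$, a single finite range works for all fields. The theorems do not cover the nearest-neighbor model or a neighborhood of the multicritical point. Part (3) compares the free and plus states only. Since $\lambda$ depends on $L$, Theorem~\ref{thm:overlap} makes no claim about the complete graph.
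\end{remark}

\subsection{Notation}\label{sec:notation}

Distances between sites are in the sup norm. For other vectors, $|\cdot|$ is the Euclidean norm.

A \emph{finite model} consists of a finite set $\Lambda$, a set $P\subset\Lambda$ of \emph{pinned} sites, and a \emph{strength} $s_B\ge0$ for each site or pair $B$ in $\Lambda$. Unless we say otherwise, the strengths are $t$ and $S_{ij}$. Let $X$ consist of independent uniform signs, write $X^B=\prod_{i\in B}X_i$, and observe
\[
Y_B=s_BX^B+\sqrt{s_B}\,z_B
\]
with independent standard Gaussians $z_B$. Let $Y_\Lambda$ denote all observations inside $\Lambda$, and $X_P$ the restriction of $X$ to $P$. Given $(Y_\Lambda,X_P)$, the law of $X_\Lambda$ is proportional to $\exp(\sum_BY_B\sigma^B)\1\{\sigma_P=X_P\}$. We call this the \emph{planted form}. The substitution $\sigma_i\mapsto\sigma_iX_i$ gives the \emph{spin-glass form} \eqref{eq:H}, in which pinned spins equal $+1$.

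In the planted form, $\mu^{\mathrm f}_B=\Law(X_B\mid Y_B)$ and $\mu^+_B=\Law(X_B\mid Y,X_{B^c})$ for a cube $B$. They converge as $B\uparrow\Z^d$ by the forward and backward martingale convergence theorems.

The signal $X$ and the replicas are exchangeable given the observations. In the spin-glass form, this and Gaussian integration by parts give the standard identities \cite{Nis,MNC}
\begin{equation}\label{eq:nish}
\E\an{\sigma^A}=\E\an{\sigma^A}^2,\qquad
\partial_{s_B}\E\log Z=\tfrac12\big(1+\E\an{\sigma^B}\big),\qquad
\partial_{s_B}\E\an{\sigma^A}^2=\E\an{\sigma^A;\sigma^B}^2 .
\end{equation}
Exchangeability also shows that $(\sigma_i\tau_i)_i$ and $(\sigma_i)_i$ have the same annealed law in that form.

\subsection{Related work}

\paragraph{Mean-field models and mean-field limits} The free energy of the planted SK model is known \cite{KM,DAM,EK}, as is that of its positive-definite multi-species version \cite{ACCM}. Overlap estimates for it \cite{EKJ} are used in work on sampling \cite{DLSS}; see also \cite{DHMR}. Finite-range spin glasses approach mean-field theory as the range \cite{FT} or the dimension \cite{ALMP} tends to infinity. These results concern limits, whereas we keep $L$ and $d$ fixed.

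\paragraph{Fixed graphs} For disordered lattice systems, decay of correlations and smoothness are classical at high temperature or in a strong field \cite{DKP}. On the Nishimori line, information percolation gives further high-temperature bounds \cite{PW,AB}, and long-range order is known at low temperature \cite{AMMSS}. To our knowledge, the closest results at arbitrary temperature are those of El Alaoui and Montanari \cite{EM}, on the optimality of local estimators on amenable graphs, and of Itoi and Sakamoto \cite{IS}, on self-averaging of overlaps. They hold for almost every parameter value, so they do not exclude transitions. On trees, Yu and Polyanskiy \cite{YP} proved uniqueness for the cavity equations at all temperatures. The substance of Theorem~\ref{thm:main} is the case of weak fields at $\beta\ge1$.

\subsection{Proof overview}

\paragraph{Local overlaps} In \S\ref{sec:fixed} and \S\ref{sec:local} we work in a cube whose side exceeds $L$ by a power of $\log L$. If a small subcube is pinned, all local overlaps are close to a solution of a spatial version of \eqref{eq:scalar}, except with probability $e^{-L}$. The pinned spins select the sign of the overlap, which makes the estimate uniform as $t\downarrow0$.

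\paragraph{A cavity inequality} An error of size $o(1)$ in the cavity equation would swamp the correlations that we want to bound. In \S\ref{sec:cavity} we obtain a small \emph{relative} error. The idea is to observe the neighbors of a site through a channel $K$ times stronger than the real one. The information gained about a distant spin is at most linear in $K$, whereas the $p$-th term of its Wiener chaos expansion is multiplied by $K^p$. The terms with $p\ge2$ must therefore be small. The linear term contracts, in the bulk by the factor $\beta^2(1-q^*)<1$.

\paragraph{A finite-size criterion} This gives mixing on the scale $L\log^2L$, but only for typical boundary conditions. The criteria of Dobrushin and Shlosman \cite{DS} require all boundary conditions. In \S\ref{sec:criterion} we adapt disagreement percolation \cite{BM} to the weaker hypothesis. A replica together with the observations has the law of $(X,Y)$, so the places where it is atypical form a sparse, finitely dependent field. We charge failures of the coupling to these places. Both theorems are deduced in \S\ref{sec:final}.

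\section{The fixed-point equation in a finite cube}\label{sec:fixed}

In this section and the next, $(\beta,t)$ lies in a compact set $\mathcal K\subset(0,\infty)\times[0,\infty)$ at each point of which $t>0$ or $\beta>1$. Constants may depend on $d,\kappa,\mathcal K$, and $L$ is large. We assume that
\begin{equation}\label{eq:standing}
\Lambda\text{ is a cube with side in }[L\log L,\,L\log^3L],\quad\text{and }P\subset\Lambda\text{ contains a cube of side }L.
\end{equation}
We regard $S$ as a matrix indexed by $\Lambda$, including its diagonal. It is positive semidefinite, and
\begin{equation}\label{eq:S}
\sum_lS_{kl}\le\beta^2,\qquad S_{kl}\le CL^{-d},\qquad |S_{kl}-S_{k'l}|\le CL^{-d-1}|k-k'| .
\end{equation}
Partition $\Lambda$ into a grid of boxes, called \emph{tiles}, with sides between $c_\kappa L$ and $2c_\kappa L$. For small $c_\kappa$, some tile lies in $P$, and $S_{kl}\ge cL^{-d}$ whenever $k$ and $l$ lie in equal or touching tiles.

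Let $f(\gamma):=\E\log\cosh(\gamma+\sqrt\gamma z)$, so that $f'=(1+\psi)/2$. Put $(f_k,\psi_k)=(f,\psi)$ for $k\notin P$. For $k\in P$, put $f_k(\gamma)=\gamma$ and $\psi_k=1$.

\begin{lemma}[The scalar channel]\label{lem:psi}
For $\gamma>0$ we have $0<\psi'(\gamma)\le1-\psi(\gamma)$ and $\gamma(1-\psi(\gamma))<\psi(\gamma)$. In particular, $\psi(\gamma)/\gamma$ has a strictly negative derivative.
\end{lemma}

\begin{proof}
Apply \eqref{eq:nish} to one spin. With $w=\gamma+\sqrt\gamma z$, it gives $\psi'=\E\sech^4w\le\E\sech^2w=1-\psi$. The last quantity is the minimal mean square error in estimating the spin. The best linear estimator has error $1/(1+\gamma)$ and is not the conditional mean. Hence $1-\psi<1/(1+\gamma)$, which is the second claim. Together the two give $\gamma\psi'<\psi$.
\end{proof}

For any vector $u$ and any positive vector $q$, the bound $2u_ku_l\le u_k^2q_l/q_k+u_l^2q_k/q_l$ gives
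\begin{equation}\label{eq:picone}
u\cdot Su\le\sum_ku_k^2\,\frac{(Sq)_k}{q_k}.
\end{equation}
Its use below is familiar from sublinear elliptic equations \cite{BO}.

\begin{lemma}[A uniformly positive fixed point]\label{lem:q}
There is $q\in[c_0,1]^\Lambda$, with $c_0>0$ a constant, such that $q_k=\psi_k(t+(Sq)_k)$ for all $k$.
\end{lemma}

\begin{proof}
Monotone iteration from $\1$ gives a solution. By Lemma~\ref{lem:psi},
\begin{equation}\label{eq:spread}
q_k\ge\frac{(Sq)_k}{1+(Sq)_k}\ge\frac{(Sq)_k}{1+\beta^2}.
\end{equation}
So if $q$ has average $u$ on a tile, then $q\ge cu$ on that tile and on all tiles touching it. In particular $q>0$, since $P\neq\emptyset$.

By compactness there is $\zeta>0$ such that each point of $\mathcal K$ has $t\ge\zeta$ or $\beta^2\ge1+2\zeta$. In the first case $q\ge\psi(\zeta)$. In the second, there is a constant $C_1$ such that $\1_B\cdot S\1_B\ge(1+\zeta)|B|$ for every cube $B\subset\Lambda$ of side $C_1L$. By \eqref{eq:picone}, some $k\in B$ has $(Sq)_k/q_k\ge1+\zeta$, and then $(Sq)_k\ge\zeta$ by \eqref{eq:spread}. Thus $q$ has average at least $c$ on some tile within distance $L$ of $B$. This bound spreads to all of $B$ in a bounded number of steps.
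\end{proof}

Fix this $q$. For $p\in[0,1]^\Lambda$, define the replica-symmetric functional
\[
\Phi(p):=\sum_kf_k\big(t+(Sp)_k\big)+\tfrac14(\1-p)\cdot S(\1-p)-\tfrac12\,p\cdot Sp .
\]

\begin{lemma}[Quadratic gap at the maximizer]\label{lem:gap}
Let $m_k:=\psi_k(t+(Sp)_k)$. Then $\Phi(p)\le\Phi(q)-c\,|m-q|^2$.
\end{lemma}

\begin{proof}
Let $a(x):=(\psi^{-1}(x)-t)/x$. By Lemma~\ref{lem:psi}, $a'$ is bounded below by a positive constant on each compact subset of $(0,1)$, uniformly in $t$. For $k\notin P$ we have $a(q_k)=(Sq)_k/q_k$, and on $P$ we have $m_k=q_k=1$. Integration by parts gives
\begin{align*}
\Phi(p)-\Phi(q)&=\frac12\sum_k\int_{t+(Sq)_k}^{t+(Sp)_k}\psi_k(\gamma)\,d\gamma-\frac14p\cdot Sp+\frac14q\cdot Sq\\
&=\frac12m\cdot Sp-\frac14p\cdot Sp-\frac14q\cdot Sq-\frac12\sum_{k\notin P}\int_{q_k}^{m_k}x\,a(x)\,dx .
\end{align*}
Since $S\succeq0$, the first two terms sum to at most $\frac14m\cdot Sm$. Applying \eqref{eq:picone} to $m$, we obtain
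\[
\Phi(p)-\Phi(q)\le-\frac12\sum_{k\notin P}\int_{q_k}^{m_k}x\,\big(a(x)-a(q_k)\big)\,dx .
\]
For $k\notin P$, the number $q_k$ lies in $[c_0,\psi(t+\beta^2)]$. Each integral is therefore at least $c(m_k-q_k)^2$.
\end{proof}

\section{Concentration of local overlaps}\label{sec:local}

We bound the free energy at a fixed overlap with the signal by Guerra's interpolation \cite{Gue}, following El Alaoui and Krzakala \cite{EK}. Here the overlap is a spatial profile, and we must also prevent it from changing sign.

\begin{proposition}[Local overlaps follow the fixed point]\label{prop:local}
Assume \eqref{eq:standing} and fix $\eta>0$. Consider any finite model on $(\Lambda,P)$ whose strengths differ from $(t,S)$ by at most $\sqrt L$ in $\ell^1$ norm. If $L\ge L_1(d,\kappa,\mathcal K,\eta)$, then
\[
\E\Big\langle\1\Big\{\max_{k\in\Lambda}\Big|\sum_lS_{kl}\sigma_l\tau_l-(Sq)_k\Big|>\eta\Big\}\Big\rangle\le e^{-L}.
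\]
\end{proposition}

\begin{proof}
We use the spin-glass form, in which we may replace $\sigma_l\tau_l$ by $\sigma_l$. Let $Z(\mathcal A)$ be the average of $e^H\1_{\mathcal A}$ over the unpinned spins, and let $Z$ be the unrestricted average. The derivative of $\E\log Z(\mathcal A)$ in any strength is at most $3/2$ in absolute value. In the next three steps we may therefore use the strengths $(t,S)$, at a cost $O(\sqrt L)$.

\ppart{Lower bound on the free energy} For $u\in[0,1]$, give pairs the strengths $uS_{kl}$ and sites the strengths $t+(1-u)(Sq)_k$. By \eqref{eq:nish},
\[
\frac{d}{du}\E\log Z=\frac14(\1-q)\cdot S(\1-q)-\frac12q\cdot Sq+\frac14\E\an{(\sigma-q)\cdot S(\sigma-q)}-\frac12\Tr S .
\]
The third term is nonnegative. Hence $\E\log Z\ge\Phi(q)-o(L^d)$.

\ppart{Profiles} Partition $\Lambda$ into boxes with sides in $[\sqrt L,2\sqrt L]$, called \emph{cells}. The \emph{profile} $r$ of $\sigma$ equals $1$ on $P$. For $k\notin P$, $r_k$ is the average of $\sigma$ over the unpinned sites in the cell of $k$. There are at most $\exp(CL^{d/2}\log^{3d+1}L)$ profiles. Let $\mathcal A_r$ be the set of configurations with profile $r$. On $\mathcal A_r$ the vector $\sigma-r$ sums to zero on each cell, so \eqref{eq:S} gives
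\begin{equation}\label{eq:cell}
\max_k|(S(\sigma-r))_k|\le CL^{-1/2}.
\end{equation}

\ppart{Upper bound for one profile} Put
\[
p_k=|r_k|,\qquad \gamma_k=t+(Sp)_k,\qquad m_k=\psi_k(\gamma_k),\qquad \lambda_k=\pm(\gamma_k+p_k-m_k),
\]
where the sign is that of $r_k$, taken positive if $r_k=0$. On the unpinned part of a cell, $\lambda_k$ varies by $O(L^{-1/2})$. On $\mathcal A_r$, the nonrandom part of $H$ is therefore
\begin{equation}\label{eq:meanpart}
\tfrac12r\cdot Sr+t\sum_kr_k+\sum_{k\notin P}\lambda_k(\sigma_k-r_k)+o(L^d).
\end{equation}
Now interpolate from the Gaussian process $\sum_k\sqrt{(Sp)_k}\,z'_k\sigma_k$ to $\sum_{\{k,l\}}\sqrt{S_{kl}}\,z_{kl}\sigma_k\sigma_l$, keeping the other terms fixed. The derivative of $\E\log Z(\mathcal A_r)$ along the interpolation is
\[
\tfrac14(\1-p)\cdot S(\1-p)-\tfrac14\E\an{(\sigma\tau-p)\cdot S(\sigma\tau-p)}\le\tfrac14(\1-p)\cdot S(\1-p),
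\]
where $\sigma\tau$ is the coordinatewise product. At the linear endpoint, insert \eqref{eq:meanpart} and drop the restriction to $\mathcal A_r$. Since $(\log\cosh)''\le1$, an unpinned site contributes
\[
\E\log\cosh\big(\sqrt{\gamma_k}z+\gamma_k+p_k-m_k\big)-(\gamma_k+p_k-m_k)p_k\le f_k(\gamma_k)-\gamma_kp_k-\tfrac12(p_k-m_k)^2 .
\]
A pinned site contributes $0$, which is also the value of the right side there. Write $r=r^+-r^-$, so that $p\cdot Sp-r\cdot Sr=4\,r^+\cdot Sr^-$. Summing over $k$ gives
\[
\E\log Z(\mathcal A_r)\le\Phi(p)-\tfrac12|p-m|^2-2\,r^+\cdot Sr^-+o(L^d).
\]
With Lemma~\ref{lem:gap} and the lower bound, this yields, uniformly in $r$,
\begin{equation}\label{eq:FP}
\E\log\frac{Z(\mathcal A_r)}Z\le-c\,\mathcal G(r)+o(L^d),\qquad \mathcal G(r):=|p-q|^2+r^+\cdot Sr^- .
\end{equation}

\ppart{Propagating the sign} Suppose that $\mathcal G(r)\le\zeta L^d$ for a small constant $\zeta$, and denote averages over tiles by bars. Every tile $T$ has $\bar p(T)\ge c_0-C\sqrt\zeta\ge c_0/2$. For equal or touching tiles, $\overline{r^+}(T)\,\overline{r^-}(T')\le C\zeta$. Thus $\overline{r^+}(T)\ge c_0/4$ implies $\overline{r^-}(T')\le C'\zeta$, and hence $\overline{r^+}(T')\ge c_0/4$. Starting from a tile inside $P$, we find that $\overline{r^-}\le C'\zeta$ on every tile. Since $r-q=(p-q)-2r^-$, it follows that $\max_k|(S(r-q))_k|\le C\sqrt\zeta$. Choose $\zeta$ so that this is at most $\eta/2$.

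\ppart{Gaussian concentration} By \eqref{eq:cell}, it remains to exclude the profiles with $\mathcal G(r)>\zeta L^d$. The function $\log(Z(\mathcal A_r)/Z)$ is $C\sqrt{|\Lambda|}$-Lipschitz in the standard Gaussians. By \eqref{eq:FP}, each such profile has $Z(\mathcal A_r)/Z\le e^{-c\zeta L^d/2}$, except with probability $\exp(-c'\zeta^2L^d/\log^{3d}L)$. A union bound over profiles finishes the proof, as $d\ge2$.
\end{proof}

\section{Contraction of correlations via Wiener chaos}\label{sec:cavity}

\subsection{A cavity inequality}

Consider any finite model and a site $j$, and write $\chi_k:=\E\an{\sigma_k;\sigma_j}^2$. Let $i\ne j$ be an unpinned site with strength $t_i$. Let $s_k$ be the strength of the pair $\{i,k\}$, and suppose that $\sum_ks_k\le\beta^2$.

For $u\ge0$, form a new model by deleting all pairs at $i$ and raising the strength of each site $k$ by $us_k$. Denote its correlations by $\chi_k^{(u)}$, write $\an{\cdot}_0$ for its Gibbs average at $u=0$, and set
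\[
\Sigma_K:=\sup_{0\le u\le K}\sum_ks_k\chi_k^{(u)} .
\]

\begin{lemma}[Cavity inequality with relative error]\label{lem:cavity}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\chi_i\le\min\{1,2/\sqrt{t_i}\}\,\Sigma_1$.
\item[(b)] For each $\eta>0$ there are $K$ and $\zeta>0$, depending only on $\eta$ and an upper bound for $\beta$, such that for every $g\ge0$,
\[
\sqrt{\chi_i}\le\Big(\sqrt{1-\psi(t_i+g)}+\eta\Big)\sqrt{\Sigma_K}+\P\Big(\Big\langle\Big|\sum_ks_k\sigma_k\tau_k-g\Big|\Big\rangle_0>\zeta\Big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

The bound $\chi_i\le\Sigma_1$ is in the spirit of \cite{PW,AB}. Part (b) is what reaches low temperature.

\begin{proof}
We use the planted form, and include $X_P$ in the data $Y$. Let $\cY$ be the data not involving $i$. Multiplying the observations at $i$ by $X_i$ and normalizing gives
\[
y=(\sqrt{s_k}X_k+z_k)_k\qquad\text{and}\qquad h\sim\mathcal N(t_i,t_i).
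\]
The pair $(X_i,h)$ is independent of $(X_j,\cY,y)$, and $Y$ is equivalent to $(\cY,X_iy,X_ih)$. Let
\[
\varphi:=\E[X_j\mid\cY,y]-\E[X_j\mid\cY].
\]
Then $\E[X_j\mid Y,X_i]=\E[X_j\mid\cY]+\varphi$, so $\an{\sigma_i;\sigma_j}=\Cov(X_i,\varphi\mid Y)$. Consequently,
\begin{equation}\label{eq:proj}
\chi_i\le\E\Var(\varphi\mid Y)\le\E(\varphi-G)^2\qquad\text{for every function }G\text{ of }Y .
\end{equation}
Let $I_u$ be the conditional variance, given $\cY$, of $\E[X_j\mid\cY,(\sqrt{us_k}X_k+z_k)_k]$. By \eqref{eq:nish},
\begin{equation}\label{eq:linear}
\E I_K=\int_0^K\sum_ks_k\chi_k^{(u)}\,du\le K\,\Sigma_K .
\end{equation}

\ppart{Proof of (a)} Taking $G=0$ gives $\chi_i\le\E I_1\le\Sigma_1$. For the other bound, let $Y^0$ be the data without the site observation $h_i=X_ih$. Write $\E[X_i\mid Y^0]=\tanh\vartheta$, and let $\alpha$ be the coefficient of $X_i$ in $\E[X_j\mid Y^0,X_i]$. Then
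\[
\an{\sigma_i;\sigma_j}=\alpha\sech^2(\vartheta+h_i),\qquad \E[\alpha^2\sech^2\vartheta]=\E\Var(\varphi\mid Y^0)\le\Sigma_1 .
\]
Given $Y^0$, the density of $h_i$ is $e^{-t_i/2}n(x)\cosh(\vartheta+x)/\cosh\vartheta$, where $n$ is the $\mathcal N(0,t_i)$ density. We have $\cosh\vartheta\le2\cosh(\vartheta+x)\cosh x$ and $e^{-t_i/2}n(x)\cosh x\le(2\pi t_i)^{-1/2}$. Therefore
\[
\cosh^2\vartheta\;\E[\sech^4(\vartheta+h_i)\mid Y^0]\le\frac2{\sqrt{2\pi t_i}}\int_\R\sech^2x\,dx\le\frac2{\sqrt{t_i}},
\]
which proves (a).

\ppart{Likelihood ratios} For (b), condition on $\cY$ and suppose that $\an{|\sum_ks_k\sigma_k\tau_k-g|}_0\le\zeta$. Let $K\ge6$. We write $o(1)$ for quantities that vanish uniformly as $\zeta\to0$ with $K$ fixed. Define
\[
v_k=\sqrt{s_k}\an{\sigma_k}_0,\qquad \xi_k=\sqrt{s_k}\sigma_k-v_k,\qquad \tilde\sigma_j=\sigma_j-\an{\sigma_j}_0,\qquad \mathbf c=\an{\tilde\sigma_j\xi}_0 .
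\]
Then $|\xi|\le2\beta$ and $\big||v|^2-g\big|\le\zeta$. For two replicas, Jensen's inequality gives $\an{|\xi\cdot\xi'|}_0\le4\zeta$. Set
\[
W_u(x)=\big\langle e^{\sqrt u\,\xi\cdot x-u|\xi|^2/2}\big\rangle_0,\qquad
V_u(x)=\big\langle\tilde\sigma_j\,e^{\sqrt u\,\xi\cdot x-u|\xi|^2/2}\big\rangle_0 .
\]
Integrals and norms below refer to the standard Gaussian measure. With respect to it, $x=y-v$ has density $W_1$. Moreover $\varphi=V_1(x)/W_1(x)$ and $I_u=\int V_u^2/W_u$.

Since $\an{\xi}_0=0$, Jensen's inequality gives $W_1\ge e^{-\beta^2/2}$. For $u\le K$,
\[
\norm{W_u-1}_2^2=\an{e^{u\xi\cdot\xi'}}_0-1=o(1).
\]
In particular, we may assume that $\norm{W_K}_2\le2$. As $\norm{W_1}_8\le C$, we also have $\norm{W_1-1}_4=o(1)$.

\ppart{The nonlinear terms are small} The Wiener chaos decomposition of $V_u$ is $\sum_{p\ge1}u^{p/2}A_p$, where $A_p$ does not depend on $u$ and $A_1(x)=\mathbf c\cdot x$. Gaussian hypercontractivity states that $\norm{A_p}_4\le3^{p/2}\norm{A_p}_2$ \cite{Jan}. Two applications of Cauchy--Schwarz now give
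\[
K^p\norm{A_p}_2^4=\Big(\int V_KA_p\Big)^2\le I_K\int A_p^2\,W_K\le2\cdot3^p\,I_K\norm{A_p}_2^2 .
\]
Thus $\sum_{p\ge2}\norm{A_p}_2^2\le36I_K/K^2$, and
\begin{equation}\label{eq:nonlinear}
\E[(\varphi-\mathbf c\cdot x)^2\mid\cY]=\int\frac{(V_1-A_1W_1)^2}{W_1}\le C\norm{V_1-A_1}_2^2+C\norm{A_1(W_1-1)}_2^2\le\frac{CI_K}{K^2}+o(1)|\mathbf c|^2 ,
\end{equation}
with $C$ independent of $K$.

\ppart{The linear term contracts} Let $w=h+v\cdot y$ and $G=(\mathbf c\cdot y)\tanh w-\mathbf c\cdot v$. This is even in $(y,h)$, so it is a function of $Y$. We have $\mathbf c\cdot x-G=(1-\tanh w)(\mathbf c\cdot y)$. In computing its second moment we may replace $W_1$ by $1$, at a cost $o(1)|\mathbf c|^2$.

Then $y\sim\mathcal N(v,\mathrm{Id})$. Put $\gamma=t_i+|v|^2$, and let $\E_*$ refer to the law under which $(y,h)$ is centered, with the same covariance. By a change of measure and symmetry,
\[
\E\big[(1-\tanh w)^2(\mathbf c\cdot y)^2\big]=e^{-\gamma/2}\,\E_*\big[(\mathbf c\cdot y)^2\sech w\big]\le|\mathbf c|^2e^{-\gamma/2}\,\E_*\sech w=|\mathbf c|^2(1-\psi(\gamma)).
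\]
The inequality holds because $\E_*[(\mathbf c\cdot y)^2\mid w]$ is nondecreasing in $|w|$, while $\sech w$ is decreasing in $|w|$. Together with \eqref{eq:nonlinear}, this gives
\[
\E[(\varphi-G)^2\mid\cY]^{1/2}\le\Big(\sqrt{1-\psi(t_i+g)}+o(1)\Big)|\mathbf c|+\frac{C\sqrt{I_K}}K .
\]
For the remaining values of $\cY$, take $G=0$ and use $I_1\le1$. Now take the $L^2$ norm over $\cY$, using \eqref{eq:proj}, \eqref{eq:linear} and $\E|\mathbf c|^2\le\Sigma_K$. The term containing $I_K$ contributes at most $CK^{-1/2}\sqrt{\Sigma_K}$. Choosing $K$ large and then $\zeta$ small proves (b).
\end{proof}

\subsection{Mixing at one scale}

\begin{definition}[Average influence]\label{def:D}
In the planted form, for $A,B,P\subset\Lambda$, let
\[
D_\Lambda(A,B\mid P):=\E\big\|\Law(X_A\mid Y_\Lambda,X_{P\cup B})-\Law(X_A\mid Y_\Lambda,X_P)\big\|_{\mathrm{TV}} .
\]
For $\ell\ge L$, partition $\Z^d$ into a grid of cubes of side $\ell$, called \emph{blocks}. We index blocks by $\Z^d$, use the sup distance on indices, and call blocks at distance $1$ adjacent. For a block $b$, let $\Lambda_b$ and $\partial_b$ be the unions of the blocks at distance at most $2$ and exactly $2$ from $b$. If $P$ is a union of blocks adjacent to $b$, put
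\[
\theta_\ell(P):=D_{\Lambda_b}(b,\partial_b\mid P).
\]
\end{definition}

The quantity $D_\Lambda$ is the expected distance between the conditional law of $(X_A,X_B)$ and the product of its marginals. It is therefore symmetric and monotone in $A$ and $B$. By the triangle inequality,
\begin{equation}\label{eq:chain}
D_\Lambda(A,B\cup B'\mid P)\le D_\Lambda(A,B\mid P)+D_\Lambda(A,B'\mid P\cup B).
\end{equation}

\begin{proposition}[Mixing next to a pinned block]\label{prop:theta}
Let $\ell=L\lceil\log^2L\rceil$. As $L\to\infty$, we have $\max_{P\ne\emptyset}\theta_\ell(P)\to0$, uniformly over $(\beta,t)\in\mathcal D_\eps$.
\end{proposition}

\begin{proof}
For single sites, $D_\Lambda(i,j\mid P')=\frac12\E|\an{\sigma_i;\sigma_j}|$. Apply \eqref{eq:chain} in both arguments. Since $|\Lambda_b|$ is polynomial in $L$, it suffices to prove that
\begin{equation}\label{eq:goal}
\chi_i\le Ce^{-c\log^2L}
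\end{equation}
for $i\in b$ and $j\in\partial_b$, in the model on $\Lambda_b$ with any pinned set $P'\supset P$. Each use of Lemma~\ref{lem:cavity} moves the site by at most $L$. We can thus use it $N=\lceil\log^2L\rceil$ times without reaching $j$. Pinned sites have $\chi_k=0$.

If $\beta\le1-\eps/2$ or $t\ge16\beta^4$, then part (a) gains a fixed factor at each step, which proves \eqref{eq:goal}. The remaining parameters lie in a compact set $\mathcal K$ as in \S\ref{sec:fixed}, and $(\Lambda_b,P')$ satisfies \eqref{eq:standing}.

Let $q$ be given by Lemma~\ref{lem:q}. For $k\notin P'$, the number $\gamma_k=t+(Sq)_k$ lies in a fixed compact subset of $(0,\infty)$. By Lemma~\ref{lem:psi}, there is a constant $\eta>0$ such that
\begin{equation}\label{eq:contract}
\big(\sqrt{1-\psi(\gamma_k)}+\eta\big)^2(Sq)_k\le(1-\eta)^2\psi(\gamma_k)=(1-\eta)^2q_k .
\end{equation}
Take $K$ and $\zeta$ from Lemma~\ref{lem:cavity}(b). Let $\mathcal M_n$ be the class of models obtained by deleting all pairs at up to $n$ sites and raising the site strengths by a total of at most $nK\beta^2$. Define
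\[
x_n:=\sup\big\{\sqrt{\chi_k/q_k}:\ \text{models in }\mathcal M_n,\ |k-i|\le nL\big\}.
\]
Let $n<N$. A site $k\ne j$ whose pairs have been deleted has $\chi_k=0$. At any other unpinned site in this supremum, apply part (b) with $g=(Sq)_k$. All the models that arise lie in $\mathcal M_{n+1}$, and Proposition~\ref{prop:local} applies to them. The pair strengths at $k$ differ from the $k$-th row of $S$ by $O(NL^{-d})$ in $\ell^1$ norm. By Markov's inequality, the probability in (b) is therefore at most $Ce^{-L}$.

Since $\Sigma_K\le x_{n+1}^2(Sq)_k$, the bound \eqref{eq:contract} gives $x_n\le(1-\eta)x_{n+1}+Ce^{-L/2}$. As $x_N\le c_0^{-1/2}$, we obtain \eqref{eq:goal}.
\end{proof}

\section{A finite-size criterion with typical boundary conditions}\label{sec:criterion}

In this section $\beta$, $t$ and $\ell\ge L$ are arbitrary, and all sets are unions of blocks. We use one geometric fact \cite{Tim}: for $d\ge2$, if a finite set of blocks and its complement are both connected, then the outside blocks adjacent to it form a connected set.

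\begin{theorem}[Exponential decay from mixing at one scale]\label{thm:criterion}
There are $\theta_*,c,C>0$, depending only on $d\ge2$, with the following property. Let $a$ be a block and $\rho\ge0$ an integer. Let $\Lambda$ be finite and contain all blocks within distance $\rho$ of $a$. Let $P,A\subset\Lambda$, with $A$ at distance more than $\rho$ from $a$. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\theta_\ell(Q)\le\theta_*$ for all $Q\ne\emptyset$, and $P\cup a$ contains a path from $a$ to a block at distance $\rho$;
\item[(ii)] $\theta_\ell(Q)\le\theta_*$ for all $Q$, including $Q=\emptyset$.
\end{enumerate}
Then $D_\Lambda(A,a\mid P)\le Ce^{-c\rho}$.
\end{theorem}

\begin{proof}
We may assume that $\rho$ is large and that $a$ is not in $P$. Put $M=9^d$ and $\alpha=1/(16M)$.

\ppart{Bad blocks} Let $Q$ be a set of neighbors of a block $b$, nonempty in case (i). For a configuration $\sigma$, define
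\[
\pi_Q=\Law(X_b\mid Y_{\Lambda_b},\,X_Q=\sigma_Q),\qquad
\bar\pi_Q=\Law(X_b\mid Y_{\Lambda_b},\,X_{Q\cup\partial_b}=\sigma_{Q\cup\partial_b}).
\]
Call $b$ \emph{bad for $\sigma$} if $\bar\pi_Q(\sigma_b)>(1+\alpha)\pi_Q(\sigma_b)$ for some such $Q$. This depends only on $(\sigma,Y)$ inside $\Lambda_b$. If $(\sigma,Y)$ has the law of $(X,Y)$, then
\begin{equation}\label{eq:bad}
\P(b\text{ is bad for }\sigma)\le\delta:=2^{3^d+1}\theta_*/\alpha ,
\end{equation}
and these events are independent for blocks at mutual distance at least $5$.

\ppart{The exploration} Condition on $(Y_\Lambda,X_P)$. Set $\sigma_P=\sigma'_P=X_P$, and draw $\sigma_a$ and $\sigma'_a$ independently from the posterior. We reveal further blocks in an adaptive order. Given the entire past, each configuration is always extended according to the posterior conditioned on its own revealed values. This couples the two laws conditioned on $\sigma_a$ and on $\sigma'_a$. By convexity,
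\[
D_\Lambda(A,a\mid P)\le\P(\sigma_A\ne\sigma'_A).
\]
Moreover, both $(\sigma,Y_\Lambda)$ and $(\sigma',Y_\Lambda)$ have the law of $(X_\Lambda,Y_\Lambda)$.

We maintain a connected set $I$ of revealed blocks that contains every revealed disagreement. Initially $I=\{a\}$. The \emph{hull} consists of the blocks within distance $1$ of $I$, together with the finite components of their complement. The \emph{shell} consists of the outside blocks adjacent to the hull. It is connected, and its blocks are at distance exactly $2$ from $I$.

If the whole shell is revealed, we stop. By the Markov property, $\sigma$ and $\sigma'$ can then be completed so that they agree outside the hull.

Otherwise we \emph{test} an unrevealed block $b$ of the shell. In case (i) we choose $b$ adjacent to a revealed block. This is possible because the shell is connected and meets the path in $P$. Let $Q$ be the set of revealed neighbors of $b$. It is disjoint from $I$, so $\sigma_Q=\sigma'_Q$. Draw $\hat x\sim\pi_Q$, and couple each of $\sigma_b$ and $\sigma'_b$ maximally to $\hat x$. The test \emph{fails} if either differs from $\hat x$. In that case, reveal all of $\Lambda_b$ in both configurations and add $\Lambda_b$ to $I$.

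We perform at most $n=\lfloor\rho/8\rfloor$ tests, and then complete both configurations. Each test increases the radius of $I$ by at most $4$. So all shells, and all sets $\Lambda_b$ used above, lie within distance $\rho$ of $a$. It suffices to bound the probability that $n$ tests take place.

\ppart{Charging failures to bad blocks} Condition on the past before a test at $b$. Let $p$ be the conditional law of $\sigma_b$. Let $\omega(x)$ be the conditional probability that $b$ is bad for $\sigma$, given also $\sigma_b=x$. If we condition on $\sigma_{\partial_b}$ in addition to the past, then $\sigma_b$ has law $\bar\pi_Q$. Hence $p(x)(1-\omega(x))\le(1+\alpha)\pi_Q(x)$, and so
\[
\P(\sigma_b=x\ne\hat x)=(p(x)-\pi_Q(x))_+\le p(x)\omega(x)+\alpha\pi_Q(x).
\]
Summing over the $x$ with $\omega(x)\le\alpha$ gives at most $2\alpha$. For any other $x$, the block turns out to be bad with probability greater than $\alpha$ when $\Lambda_b$ is revealed. The same holds for $\sigma'$.

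Let $\phi$ be the indicator that the test fails. Let $\phi^*$ be the indicator that it fails and $b$ is bad for at least one configuration. Both are known at the end of the step, and we have shown that
\begin{equation}\label{eq:charge}
\E[\phi-4\alpha-2\phi^*/\alpha\mid\text{past}]\le0 .
\end{equation}

\ppart{Long explorations are unlikely} Every tested block is within distance $4$ of $a$ or of an earlier failed block. Hence $n$ tests include at least $n/M-1$ failures. By \eqref{eq:charge} and Azuma's inequality, the sum of $\phi-4\alpha-2\phi^*/\alpha$ over the tests performed exceeds $n/(4M)$ with probability at most $e^{-cn}$. Outside this event, if $n$ tests take place, then
\[
\sum\phi^*\ge\frac\alpha2\Big(\frac n{2M}-1\Big)\ge\alpha^2n .
\]
So at least $\alpha^2n/2$ tested blocks are bad for one of the two configurations. At least $\alpha^2n/(2M)$ of those are at mutual distance at least $5$.

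Together with $a$, the tested blocks form a set of size $n+1$ that is connected by steps of length at most $4$. There are at most $C_d^{\,n}$ such sets. By \eqref{eq:bad} and a union bound over these sets and their subsets, the event just described has probability at most $2(2C_d)^n\delta^{\alpha^2n/(2M)}$. This is at most $2e^{-n}$ if $\theta_*$ is small.
\end{proof}

\section{Uniqueness, smoothness and overlap concentration}\label{sec:final}

Let $\ell=L\lceil\log^2L\rceil$. By Proposition~\ref{prop:theta}, we can choose $L_0$ so that $\theta_\ell(Q)\le\theta_*$ for all $Q\ne\emptyset$, $L\ge L_0$ and $(\beta,t)\in\mathcal D_\eps$.

\subsection{The plus state}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $B_r$ be the union of the blocks within distance $r$ of the block containing the origin. For $r'>r$, pass from $\mu^+_{B_{r'}}$ to $\mu^+_{B_r}$ by pinning one block at a time, layer by layer from the outside. A block in layer $u$ is joined to infinity by blocks that are already pinned. Theorem~\ref{thm:criterion}(i), with $\rho=u-2$ and $\Lambda$ a large cube, bounds its influence on $B_1$ by $Ce^{-cu}$. Summing and letting $r'\to\infty$ gives
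\begin{equation}\label{eq:plus}
\E\big\|(\mu^+_{B_r}-\mu^+)|_{B_1}\big\|_{\mathrm{TV}}\le Ce^{-cr},
\end{equation}
with constants depending only on $d$. For the rest of this proof we use the spin-glass form.

\ppart{Correlations} The function $r\mapsto\an{\sigma_0}^+_{B_r}$ becomes a backward martingale in the planted form. If $j\notin B_r$, conditioning on the spins outside $B_r$ and applying Cauchy--Schwarz therefore gives
\[
\E\big(\an{\sigma_0;\sigma_j}^+\big)^2\le\E\big(\an{\sigma_0}^+_{B_r}-\an{\sigma_0}^+\big)^2\le Ce^{-cr}.
\]
This proves (1), by translation invariance.

\ppart{Smoothness} For $A\subset B_1$, regard $m_r=\E\an{\sigma^A}^+_{B_r}$ as a function of $(\beta^2,t)$. Differentiation in a strength $s_B$ acts under the expectation as $\partial_{Y_B}+\frac12\partial_{Y_B}^2$. The derivatives of $\an{\sigma^A}$ in the variables $Y_B$ are joint cumulants of signs, and are bounded in terms of their order. Hence $\norm{m_r}_{C^k}\le C_k|B_r|^k$.

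On a closed rectangle contained in $\mathcal D_\eps$, apply the interpolation inequality $\norm{g}_{C^k}^2\le C\norm{g}_{C^0}\norm{g}_{C^{2k}}$ to $g=m_{r+1}-m_r$. By \eqref{eq:plus}, $m_r$ converges in every $C^k$ norm. Thus $\E\an{\sigma^A}^+$ is smooth.

The free energy does not depend on the boundary condition, since the boundary terms in $H$ are of surface order. Also, $\E\an{\sigma^A}$ is monotone in the volume for free and for plus boundary conditions. Integrating \eqref{eq:nish} and taking the limit shows that increments of $F_L$ are the integrals of
\begin{equation}\label{eq:der}
\partial_tF_L=\frac12\big(1+\E\an{\sigma_0}\big),\qquad
\partial_{\beta^2}F_L=\frac1{4\beta^2}\sum_{j\ne0}S_{0j}\big(1+\E\an{\sigma_0\sigma_j}\big),
\end{equation}
where either $\mu^+$ or $\mu^{\mathrm f}$ may be used. Using $\mu^+$ proves (2).

\ppart{Uniqueness} By \eqref{eq:der}, $\E\an{\sigma_0}^{\mathrm f}=\E\an{\sigma_0}^+$ for almost every $t$. The left side is nondecreasing and the right side is continuous, so they agree at every point of $\mathcal D_\eps$ with $t>0$. In the planted form, $\an{\sigma_0}^{\mathrm f}$ is a conditional expectation of $\an{\sigma_0}^+$. Their second moments agree by \eqref{eq:nish}, so they are almost surely equal. The same holds at every site.

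Fix a cube $A$. The marginals of $\mu^{\mathrm f}$ and $\mu^+$ on $A$ are the tilts by $e^{h_A\cdot\sigma_A}$ of two measures that do not depend on $h_A$. Since $h_A$ has a positive density, the log-Laplace transforms of these two measures have the same gradient almost everywhere. The measures are therefore equal.

At $t=0$, argue in the same way with $\beta^2$ in place of $t$. Since $\E\an{\sigma_0\sigma_j}^{\mathrm f}\le\E\an{\sigma_0\sigma_j}^+$, \eqref{eq:der} gives equality for each $j$ with $S_{0j}>0$. Tilting by the couplings inside $A$ then shows that the two laws of $\sigma_A$ agree up to a global sign. As $\mu^{\mathrm f}$ is symmetric, (3) follows.

\ppart{Perturbing the disorder} View $g=\an{\sigma_0}^+_{B_r}$ as a function of the standard Gaussians, and let $g^s$ be its value after the perturbation. Its Hermite expansion gives $0\le\E g^2-\E gg^s\le s\,\E|\nabla g|^2$. By \eqref{eq:nish},
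\[
\E|\nabla g|^2=\sum_Bs_B\,\E\an{\sigma_0;\sigma^B}^2=(t\partial_t+\beta^2\partial_{\beta^2})\,\E g^2 .
\]
Convergence in $C^1$ gives (4).

\ppart{The limit $L\to\infty$} Fix $r\ge1$. Apply Proposition~\ref{prop:local} to $\Lambda=B_{r+1}$ and $P=B_{r+1}\setminus B_r$. With \eqref{eq:plus}, it gives $\beta^2q_L=(Sq)_0+O(e^{-cr})+o(1)$. By Lemma~\ref{lem:psi}, the iterates of $x\mapsto\psi(t+\beta^2x)$ started at $c_0$ and at $1$ both converge to $q^*$. The $n$-th iterates bound $q_k$ from below and above whenever $k$ is at distance more than $nL$ from $P$. Hence $(Sq)_0\to\beta^2q^*$. Finally let $r\to\infty$.
\end{proof}

\subsection{Removing the pinned block when \texorpdfstring{$t>0$}{t>0}}

From now on $L\ge L_0$ and $(\beta,t)\in\mathcal D_\eps$ are fixed, with $t>0$, and constants may depend on them. A very weak field cannot select the sign on the scale $\ell$, so we pass to a larger scale.

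\begin{proposition}[Exponential loss of the boundary condition]\label{prop:free}
There is an integer $\ell'\ge L$ such that $\theta_r(\emptyset)\le Ce^{-cr}$ for all positive multiples $r$ of $\ell'$.
\end{proposition}

\begin{proof}
We first show that $\max_P\theta_{N\ell}(P)\to0$ as $N\to\infty$, including $P=\emptyset$. Let $b$ be a block of side $N\ell$, and put $\Lambda=\Lambda_b$. Let $\Gamma$ be the connected layer of $\ell$-blocks at distance $\lfloor N/2\rfloor$ from $b$. It separates $b$ from $\partial_b$. By monotonicity and the Markov property,
\begin{equation}\label{eq:layer}
\theta_{N\ell}(P)\le D_\Lambda(b,\Gamma\cup\partial_b\mid P)=D_\Lambda(b,\Gamma\mid P).
\end{equation}
Fix $n_0$, and let $\Gamma_0$ consist of $n_0$ consecutive blocks in the middle of a face of $\Gamma$. It lies near the center of one $N\ell$-block. If that block belongs to $P$, then $D_\Lambda(b,\Gamma_0\mid P)=0$.

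Otherwise, let $B$ be a cube of side $\lfloor N\ell/4\rfloor$ centered on $\Gamma_0$. For large $N$ it is disjoint from $P\cup b$. The laws of $X_{\Gamma_0}$ given $(Y_\Lambda,X_P)$ and given $(Y_\Lambda,X_{P\cup b})$ are conditional expectations of $\mu^+_B|_{\Gamma_0}$, and both conditionings determine $\mu^{\mathrm f}_B$. By the symmetry of $D_\Lambda$ and Theorem~\ref{thm:main}(3),
\[
D_\Lambda(b,\Gamma_0\mid P)\le2\,\E\big\|(\mu^+_B-\mu^{\mathrm f}_B)|_{\Gamma_0}\big\|_{\mathrm{TV}}\longrightarrow0\qquad(N\to\infty).
\]

Pin the other blocks of $\Gamma$ one at a time, in an order that begins with $\Gamma_0$ and has connected initial segments. The $n$-th block is joined through earlier ones to a block at distance $\rho=\lfloor c_dn^{1/d}\rfloor$. If $c_d$ is small, then also $\rho\le N/4$. By \eqref{eq:chain} and Theorem~\ref{thm:criterion}(i),
\[
\limsup_{N\to\infty}\max_P\theta_{N\ell}(P)\le\sum_{n>n_0}Ce^{-cn^{1/d}} .
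\]
The right side tends to $0$ as $n_0\to\infty$.

Hypothesis (ii) of Theorem~\ref{thm:criterion} therefore holds at some scale $\ell'$. Use \eqref{eq:layer} again, with $\ell'$ in place of $\ell$ and $P=\emptyset$. Now every block of $\Gamma$ can be given $\rho=\lfloor N/4\rfloor$. This yields $\theta_{N\ell'}(\emptyset)\le CN^de^{-cN}$.
\end{proof}

\subsection{Bounding the MGF of the overlap}

\begin{proof}[Proof of Theorem~\ref{thm:overlap}]
We use the planted form. By Theorem~\ref{thm:main}(3), we may take the two replicas to be $X$ and a conditionally independent sample $\sigma$ from $\Law(X\mid Y)$. Put $U_k=\sigma_kX_k-q_L$, which has mean zero. We claim that
\begin{equation}\label{eq:mgf}
\E\exp\Big(u\sum_{k\in A}U_k\Big)\le e^{Cu^2|A|}\qquad\text{for all }u\in\R .
\end{equation}
Since $|U_k|\le2$, it is enough to consider small $u\ne0$.

\ppart{Coupling to independent blocks} Let $r$ be a multiple of $\ell'$, and write $\theta=\theta_r(\emptyset)$. Take finitely many cubes $b$ of side $r$ whose neighborhoods $\Lambda_b$ are disjoint. Condition on $X$, on $Y$, and on $\sigma$ outside the sets $\Lambda_b\setminus\partial_b$. The restrictions $\sigma_b$ are then independent. Couple each of them maximally and independently to $\hat\sigma_b\sim\Law(X_b\mid Y_{\Lambda_b})$.

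Put $\hat U_k=\hat\sigma_kX_k-q_L$ and $\phi_b=\1\{\sigma_b\ne\hat\sigma_b\}$. Unconditionally, the families $(\hat U_k)_{k\in b}$ are independent for different $b$. The conditional mean of $\phi_b$ is a function of $(\sigma,Y)$ inside $\Lambda_b$, and $(\sigma,Y)$ has the law of $(X,Y)$. So the $\phi_b$ are independent of one another, each with mean $\theta$.

Apply this to two cubes containing $k$ and $l$, with $r$ of order $|k-l|$. Proposition~\ref{prop:free} gives
\begin{equation}\label{eq:cov}
|\E U_kU_l|\le Ce^{-c|k-l|}.
\end{equation}

\ppart{Choosing the scale} Choose $r$ of order $\log(1/|u|)$ with $\theta\le|u|$. Partition $\Z^d$ into $r$-blocks. Color them with $5^d$ colors, so that blocks of one color have disjoint neighborhoods $\Lambda_b$. Let $n_b=|A\cap b|$ and $u'=2\cdot5^du$. For small $u$ we have $2|u'|r^d\le1$.

The variable $T_b=\sum_{k\in A\cap b}\hat U_k$ differs from $\sum_{k\in A\cap b}U_k$ by at most $2n_b\phi_b$. By \eqref{eq:cov},
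\[
|\E T_b|\le2n_b\theta,\qquad \E T_b^2\le Cn_b+4n_b^2\theta\le C'n_b .
\]
Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
\[
\E e^{u'T_b}\le e^{Cu^2n_b},\qquad \E e^{2|u'|n_b\phi_b}\le e^{Cu^2n_b}.
\]
Apply H\"older's inequality over the colors, then Cauchy--Schwarz to separate the $T_b$ from the $\phi_b$, and then independence. This proves \eqref{eq:mgf}.

Finally, put $u=z\sqrt{2\lambda/|A|}$ in \eqref{eq:mgf} and average over $z\sim\mathcal N(0,1)$. We obtain
\[
\E\big\langle e^{\lambda|A|(R_A-q_L)^2}\big\rangle^+\le(1-4C\lambda)^{-1/2},
\]
which is at most $2$ for small $\lambda$.
\end{proof}

\end{document}
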